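\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathrm{N}}

\begin{document}
\title{Zero Error versus Vanishing Error in Half-Duplex Line Networks with Two Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether the capacity region of a noise-free half-duplex line network with two sources can be achieved without decoding errors. If the second source is the first relay, it always can. If the second source is the last of two or more relays, it can if and only if the capacity region equals the cut-set region. In the latter network, every boundary point at which the cut-set bound is loose obeys a lower bound of sphere-packing type on the error probability. In particular, if all its nodes have $q$ transmission symbols, zero error costs rate exactly when $q\le 2$. We also correct the published capacity formula for this network.
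\end{abstract}

\section{Introduction}
A half-duplex relay can convey information by its choice of when to transmit and when to listen \cite{kra04}. For noise-free line networks, the timing codes of \cite{LHK12} use this freedom to achieve the single-source capacity, and the constrained codes of \cite{KL11} do so for infinitely long cascades. These codes never make an error, because no node sends information in a slot in which its successor transmits.

Lutz, Kramer and Hausl \cite{LKH10} studied cascades in which the first or the last relay has a message of its own. They enlarged the rate region of \cite{LHK12} by letting this message influence the schedule of the relay. The preceding node then suffers erasures that it cannot predict. They handle these by an erasure code for the first relay and by random superposition coding for the last relay. Both schemes only guarantee a vanishing error probability, although the network has no noise. It is natural to ask whether they can be improved to error-free schemes with the same rates.

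We answer this question for both networks and all alphabet sizes. For the first relay the answer is yes (Theorem~\ref{th:first}). For the last of two or more relays it is yes if and only if the capacity region is the cut-set region (Theorem~\ref{th:main}). Moreover, take any boundary point of the capacity region that is not on the cut-set boundary. For small $\delta$, all codes of length $n\ge1/\delta$ with rates within $\delta$ of this point have error probability at least $\delta^2 2^{-Kn\delta^2}$, where $K$ is a constant. Thus the network behaves like a noisy channel. This happens already for the binary transmission alphabets of the example in \cite{LKH10}. We also give inner and outer bounds on the zero-error region, and an example in which they meet strictly inside the capacity region. The comparison requires a correction to \cite[Th.~2]{LKH10}, see Remark~\ref{rem:correction}.

Zero error is known to cost rate on some deterministic multiple access channels, such as Dueck's contraction channel \cite{Dueck} and the binary adder channel \cite{UL98,OS14,Yu26}. For wireline networks the question is studied in \cite{LE11}. These results do not cover a cascade, where the relay chooses its own erasures and may adapt them to everything it has heard. For instance, it may listen longer whenever it is in doubt.

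Our converse borrows two known ideas. A zero-error code also works for dependent messages, a fact exploited for the adder channel in \cite{OS14,Yu26}, and error probabilities can be bounded by a change of measure \cite{Har68}. The new step is to make the messages dependent slot by slot, in a way that causes extra collisions but preserves the law of each action of the relay given its past. This makes the argument valid for every adaptive schedule.

\section{Network Model}
We use the model of \cite{LKH10}. The nodes are $0,\dots,m$ with $m\ge2$. Node $i<m$ sends $X_i\in\set{Q}_i\cup\{\N\}$, where $\N$ is the idle symbol and $q_i=|\set{Q}_i|\ge1$. Relay $i\in\{1,\dots,m-1\}$ receives
\begin{equation}
Y_i=\begin{cases}X_{i-1},& X_i=\N,\\ X_i,& X_i\ne\N,\end{cases}
\end{equation}
and the sink receives $Y_m=X_{m-1}$. Node $0$ and relay $k$ have independent uniform messages $W_0$ and $W_k$ with $2^{nR_0}$ and $2^{nR_k}$ values. Encoders are deterministic. At time $t\le n$, each node sends a function of its own message, if it has one, and of what it received before time $t$. The sink estimates $(W_0,W_k)$ from $Y_m^n$ and fails with probability $P_e$.

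The capacity region $\set{C}$ consists of the limits of rate pairs of codes with $n\to\infty$ and $P_e\to0$. The zero-error region $\set{C}_0$ is defined likewise with $P_e=0$. As the network is deterministic, $\set{C}_0$ is also the capacity region for maximal error probability. Both regions are closed and convex. A point $R$ of a region is a \emph{boundary point} if $zR$ lies outside the region for all $z>1$.

Logarithms are to base $2$, and $h$ is the binary entropy function. Put
\begin{align}
g_s(x)&=h(x)+x\log s,\qquad \rho_s=s/(s+1),\\
G_s(d,p)&=p\,g_s(\min\{d/p,\rho_s\}),\qquad G_s(d,0)=0.
\end{align}
A symbol with $s$ non-idle values that is non-idle with probability $x$ has entropy at most $g_s(x)$. The function $g_s$ is strictly concave, with maximum $\log(s+1)$ at $\rho_s$. The function $G_s$ is continuous, concave, nondecreasing in both arguments, and strictly increasing in $p$ when $d>0$.

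Let $d_i\in[0,1]$ be the probability that node $i$ transmits, with $d_m=0$. Then $H(Y_i|X_i)$ is at most
\begin{equation}
c_i(d)=G_{q_{i-1}}(d_{i-1},1-d_i).
\end{equation}
We call $d$ \emph{reduced} if $d_i\le\rho_{q_i}(1-d_{i+1})$ for all $i<m$. By lowering $d_{m-1},\dots,d_0$ in turn, any $d$ can be reduced without decreasing any $c_i$. For reduced $d$, a single Markov chain of inputs attains all the $c_i$. Hence the cut-set region is
\begin{equation}\label{eq:cut}
\set{B}=\bigcup_d\left\{\begin{array}{ll}R_0\le c_i(d),&1\le i\le k\\ R_0+R_k\le c_i(d),&k<i\le m\end{array}\right\},
\end{equation}
and $\set{C}_0\subseteq\set{C}\subseteq\set{B}$ by the cut-set bound \cite{LHK12,LKH10}.

\section{The Second Source is the First Relay}
We need the usual random parity-check argument for erasures, over an alphabet of arbitrary size $s\ge2$. Given a matrix $A$ over $\mathbb{Z}_s$, call a set $F$ of positions \emph{correctable} if no nonzero $z$ with $Az=0$ is supported on $F$. Two words with the same syndrome that agree outside a correctable set are equal.

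\begin{lemma}\label{lem:parity}
If $A$ is uniformly random with $|F|+\nu$ rows, then $F$ is correctable with probability at least $1-s2^{-\nu}$.
\end{lemma}
\begin{IEEEproof}
At most $j^{|F|}$ vectors supported on $F$ have additive order $j$. For such a vector $z$, the entries of $Az$ are independent and uniform on the subgroup of order $j$. The failure probability is therefore at most $\sum_{j=2}^{s}j^{-\nu}$.
\end{IEEEproof}

\begin{theorem}\label{th:first}
If $k=1$, then $\set{C}_0=\set{C}=\set{B}$.
\end{theorem}
\begin{IEEEproof}
We use the scheme of \cite[Th.~1]{LKH10} and remove the schedules that can cause an error. Fix a reduced $d$ and a block length $\ell$. A \emph{pattern} of node $i\ge1$ is a set of $n_i=\lfloor\ell d_i\rfloor$ transmission slots.

Call a pattern of node $1$ \emph{bad} if it is not correctable. By Lemma~\ref{lem:parity} with $s=q_0+1$, there is a matrix $A$ with $n_1+O(1)$ rows for which the fraction of bad patterns is at most $2^{-(m-1)}$. For $2\le i\le m-1$, call a pattern of node $i$ bad if more than half of the patterns of node $i-1$ disjoint from it are bad. If we draw a uniform pattern of node $i$ and then a uniform disjoint pattern of node $i-1$, the latter is uniform among all patterns of node $i-1$. By Markov's inequality, the bad fraction at most doubles from one node to the next. It is thus at most $1/2$ at node $m-1$.

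Suppose node $i+1$ is the sink or uses a pattern that is not bad. Then relay $i$ has at least
\[
\frac12\binom{\ell-n_{i+1}}{n_i}q_i^{n_i}=2^{\ell c_{i+1}(d)+o(\ell)}
\]
words whose patterns are not bad and avoid that of node $i+1$. In block $b$ it uses these words to send $(w_{0,b-i},w_{1,b-i+1})$. Sub-messages with an index outside $\{1,\dots,B\}$ are fixed. Relay $i$ knows the sub-messages sent by all later relays, so it can compute their words, starting from node $m-1$.

Node $0$ sends $w_{0,b}$ using the kernel of $A$, which has at least $(q_0+1)^{\ell-n_1-O(1)}\ge2^{\ell c_1(d)-O(1)}$ words. Every node decodes without error. Letting $\ell$ and $B$ grow gives (\ref{eq:cut}).
\end{IEEEproof}

\section{The Second Source is the Last Relay}
From here until Section~\ref{sec:disc}, let $m\ge3$ and $k=m-1$. Write $r=q_{m-2}$, $q=q_{m-1}$ and $\rho=\rho_r$. The first $m-2$ links enter only through
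\begin{equation}
\Lambda(a)=\max_{d:\,d_{m-2}=a}\ \min_{1\le i\le m-2}c_i(d),
\end{equation}
which is continuous, concave and nonincreasing on $[0,1]$.

A \emph{profile} is the law of a random pair $(\alpha,\beta)\in[0,\rho]\times[0,1]$. Here $\alpha$ and $\beta$ stand for the transmission probabilities of nodes $m-2$ and $m-1$ given an auxiliary variable. The \emph{slacks} of a profile at $R=(R_0,R_k)$ are
\begin{align}
\Delta_1&=\E[(1-\beta)g_r(\alpha)]-R_0,\\
\Delta_2&=\E[g_q(\beta)]-R_k,\\
\Delta_3&=g_q(\E\beta)-R_0-R_k,\\
\Delta_4&=\Lambda(\E\alpha)-R_0.
\end{align}
The profile \emph{supports} $R$ if these four numbers are nonnegative. For zero error we also need $\Delta_0=\E[\varphi(\alpha,\beta)]-R_0$, where
\begin{equation}
\varphi(\alpha,\beta)=\max\{0,\ g_r(\alpha)-\beta\log(r+1)\}.
\end{equation}
Observe that
\begin{equation}\label{eq:equal}
\varphi=(1-\beta)g_r(\alpha)\quad\text{if }\alpha\in\{0,\rho\}\text{ or }\beta\in\{0,1\}.
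\end{equation}
The profiles form a convex set that is compact under weak convergence. Each $\Delta_j$ is continuous and concave on this set.

For reduced $d$, let $\Pi_d$ be the profile with mass $1-d_{m-1}$ at $(d_{m-2}/(1-d_{m-1}),0)$ and mass $d_{m-1}$ at $(0,1)$. It describes a schedule that node $m-2$ can predict, and it has
\begin{equation}\label{eq:Pid}
\begin{gathered}
\Delta_0=\Delta_1=c_{m-1}-R_0,\quad \Delta_2=d_{m-1}\log q-R_k,\\
\Delta_3=c_m-R_0-R_k,\quad \Delta_4\ge\min_{i\le m-2}c_i-R_0.
\end{gathered}
\end{equation}

\begin{theorem}\label{th:bounds}
Let $m\ge3$, $k=m-1$, and let $R$ be a rate pair.
\begin{itemize}
\item[(a)] $R\in\set{C}$ if and only if some profile supports $R$.
\item[(b)] If some profile has $\Delta_0,\Delta_2,\Delta_3,\Delta_4\ge0$, then $R\in\set{C}_0$.
\item[(c)] If $R\in\set{C}_0$, then some profile has $\Delta_0,\Delta_2,\Delta_4\ge0$.
\end{itemize}
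\end{theorem}

The next theorem is our main result.

\begin{theorem}\label{th:main}
Let $m\ge3$ and $k=m-1$. Then
\begin{equation}\label{eq:iff}
\set{C}_0=\set{C}\quad\text{if and only if}\quad\set{C}=\set{B}.
\end{equation}
More precisely, let $R^*$ be a boundary point of $\set{C}$.
\begin{itemize}
\item[(a)] If $R^*$ is not a boundary point of $\set{B}$, then $R^*\notin\set{C}_0$. Moreover, there are $K,\delta_0>0$ such that, for $1/n\le\delta\le\delta_0$, every code of length $n$ whose two rates are within $\delta$ of those of $R^*$ has
\begin{equation}\label{eq:sp}
P_e>\delta^2\,2^{-Kn\delta^2}.
\end{equation}
\item[(b)] If $R^*$ is a boundary point of $\set{B}$ and $R_0^*+R_k^*<\log(q+1)$, then $R^*\in\set{C}_0$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:q}
Let $m\ge3$, $k=m-1$, and $q_i=q$ for all $i$. Then $\set{C}_0=\set{C}$ if and only if $q\ge3$.
\end{corollary}
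\begin{IEEEproof}
By (\ref{eq:iff}) it suffices to compare $\set{C}$ with $\set{B}$.

\textit{Case $q\le2$:} Put $p=(q+1)/(2q+1)$. The choice $d_i=1-p$ for all $i<m$ shows that $\set{B}$ contains
\begin{equation}\label{eq:point}
R_0=p\log(q+1),\qquad R_k=g_q(1-p)-R_0.
\end{equation}
Suppose a profile supports this pair. Since $\Lambda(a)\le(1-a)\log(q+1)$, we have $\E\alpha\le1-p$. From $\Delta_3\ge0$ we get $\E\beta\ge1-p$. Now $\Delta_1\ge0$ forces $\E\beta=1-p$, and $\alpha=\rho$ almost surely on $\{\beta<1\}$. Hence $\Pr[\beta<1]\le(1-p)/\rho=p$, which forces $\beta\in\{0,1\}$ almost surely. Then $\Delta_2=p\log(q+1)-h(p)$. This is below $-0.25$ for $q=1$ and below $-0.019$ for $q=2$, a contradiction. Thus $\set{C}\ne\set{B}$.

\textit{Case $q\ge3$:} Let $R\in\set{B}$, with reduced $d$. By (\ref{eq:Pid}), $\Pi_d$ has $\Delta_2\ge R_0-h(d_{m-1})$, so it supports $R$ if $R_0\ge1$. Otherwise $p=R_0/\log(q+1)<1/2$.

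Suppose $p\ge1/(q+1)$. Then $d_{m-1}\le1-p\le\rho$, so $R_k\le g_q(1-p)-R_0$. Put mass $1/2$ on each of $(\rho,1-2p)$ and $(0,1)$. Then $\Delta_1=0$ and $\Delta_3\ge0$. Also $\Delta_4\ge0$, because $\Lambda(1/2)\ge\frac12\log(q+1)\ge1$. The function $h(p)-\frac12h(2p)$ is convex on $[0,1/2]$ with end values $0$ and $1$. Therefore
\[
\Delta_2\ge R_0-h(p)+\tfrac12h(2p)\ge R_0-2p\ge0.
\]
At $p=1/(q+1)$ this profile achieves the largest possible sum rate $\log(q+1)$. Time-sharing with $(0,\log(q+1))$ covers all smaller $p$. Thus $\set{C}=\set{B}$.
\end{IEEEproof}

\begin{remark}\label{rem:correction}
In the notation of \cite{LKH10}, $\Delta_1\ge0$ reads $R_0\le H(Y_{m-1}|X_{m-1},U)$. The formula in \cite[Th.~2]{LKH10} omits the conditioning on $U$, and can then be too large. Indeed, let all $q_i=q\le2$. Let $X_1,\dots,X_{m-1}$ be the stationary Markov chain in which a symbol is idle after a non-idle symbol and uniform after an idle one. Let $X_0$ be independent and uniform, and take $U=X_{m-2}$. The pair (\ref{eq:point}) satisfies all inequalities of \cite[Th.~2]{LKH10}, but it is not in $\set{C}$. Apart from this correction, Theorem~\ref{th:bounds}(a) and its superposition structure are due to \cite{LKH10}.
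\end{remark}

\begin{example}\label{ex}
Let $m=3$ and $(q_0,q_1,q_2)=(1,3,32)$, so that $\Lambda(a)=1-a$. For all $(\alpha,\beta)$,
\begin{equation}\label{eq:pointwise}
g_{32}(\beta)+5\varphi(\alpha,\beta)-5\alpha\log3\le\log33.
\end{equation}
This is clear if $\varphi=0$. Otherwise the left side is $h(\beta)-5\beta+5h(\alpha)\le\log(33/32)+5$. By Theorem~\ref{th:bounds}(c), all of $\set{C}_0$ satisfies
\begin{equation}\label{eq:line}
R_2+5R_0\log6\le\log33+5\log3.
\end{equation}
Equality holds in (\ref{eq:pointwise}) at $(1/2,1/33)$ and $(0,32/33)$. Give these points masses $\tau$ and $1-\tau$, where $1/\tau=\varphi(1/2,1/33)+1/2$. Then $\Delta_0=\Delta_2=\Delta_4=0$ at the point of the line (\ref{eq:line}) with $R_0=1-\tau/2\approx0.7760$, where $R_2\approx2.9399$. Also $\Delta_3>0$, since $g_{32}(\E\beta)\approx3.7371$. So this is exactly the largest zero-error rate $R_2$ for this $R_0$.

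Now replace $1/33$ by $2/(33\,g_3(1/2))$. The new profile has $\Delta_1=\Delta_4=0$ at the same $R_0$, and it supports $R_2=2.955$. Zero error thus costs at least $0.015$ bits per use.
\end{example}

\section{Proof of Theorem \ref{th:bounds}}
\subsection{Achievability}
We prove (b) together with the direct part of (a). By Carath\'eodory's theorem we may assume that the profile has finitely many atoms $(\alpha_j,\beta_j)$, with masses $\tau_j$. Let $R\ne0$ and $0<\epsilon<1$. In blocks of length $\ell$ we send sub-messages with $M_i=\lfloor2^{\ell(1-\epsilon)R_i}\rfloor$ values, $i\in\{0,k\}$.

Split the slots into classes of sizes $\ell_j=\ell\tau_j+O(1)$. Let $\set{V}_0$ be the set of words of node $m-1$ with $\lfloor\ell_j\beta_j\rfloor$ transmissions in class $j$ for every $j$. Let $\set{V}$ be the set of all its words with the same total number of transmissions. Then
\begin{equation}\label{eq:sizes}
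|\set{V}_0|=2^{\ell\E g_q(\beta)+o(\ell)},\qquad|\set{V}|=2^{\ell g_q(\E\beta)+o(\ell)}.
\end{equation}

\textit{Codebook at node $m-2$:} We construct $M_0$ words, each with at most $\ell\E\alpha+o(\ell)$ transmissions, such that at least half of the words $v\in\set{V}_0$ are \emph{good}. Good means that a uniform message can be decoded from the slots in which $v$ is idle. The error probability must be $o(1)$ for (a) and zero for (b).
\begin{itemize}
\item For (a), draw all symbols independently. In class $j$, a symbol is idle with probability $1-\alpha_j$ and otherwise uniform. For every $v$, the symbols heard have total entropy $\ell\E[(1-\beta)g_r(\alpha)]+o(\ell)$. Since $\Delta_1\ge0$, the asymptotic equipartition property and the union bound show that another codeword agrees with them with probability $o(1)$. A codeword has more than $\ell\E\alpha+\ell^{2/3}$ transmissions with probability $o(1)$. In that case the node stays idle and we count an error. Fix a codebook whose error probability, averaged over $v$, is $o(1)$, and apply Markov's inequality.
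\item For (b), stay idle in the classes with $\varphi(\alpha_j,\beta_j)=0$. On the other classes, take all words with $\lfloor\ell_j\alpha_j\rfloor$ transmissions in class $j$. Every $v\in\set{V}_0$ erases the same number $e$ of slots in these classes. Lemma~\ref{lem:parity} gives a matrix over $\mathbb{Z}_{r+1}$ with $e+O(1)$ rows for which at least half of the $v$ erase a correctable set. Keep the words with the most frequent syndrome. There are at least $2^{\ell\E\varphi+o(\ell)}$ of them, which suffices since $\Delta_0\ge0$.
\end{itemize}

\textit{Codebook at node $m-1$:} By (\ref{eq:sizes}) and $\Delta_2,\Delta_3\ge0$, we have $M_k\le\lceil|\set{V}_0|/4\rceil$ and $M_0M_k\le|\set{V}|/4$ for large $\ell$. Treat the values $w_0$ one after another. A uniformly random slot permutation maps a uniform element of $\set{V}_0$ to a uniform element of $\set{V}$. Hence there is a permutation $\pi(w_0)$ such that at most a quarter of the image of $\set{V}_0$ has already been used. Choose $M_k$ unused images of good words as the codewords $v(w_0,w_k)$. All $M_0M_k$ codewords are distinct, so the sink can decode.

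\textit{Encoding and decoding:} In block $b$, node $m-1$ sends $v(w_{0,b-m+1},w_{k,b})$. Node $m-2$ sends its codeword for $w_{0,b-m+2}$, permuted by $\pi(w_{0,b-m+1})$. Node $m-1$ can decode it, because its own word is a permuted good word and is independent of $w_{0,b-m+2}$.

The other nodes use the timing code of \cite{LHK12}, with $d$ attaining $\Lambda(\E\alpha)$. Node $i<m-2$ can compute the word of node $i+1$, which has at least $\ell(1-d_{i+1})-o(\ell)$ idle slots. It sends $w_{0,b-i}$ by placing at most $\ell d_i$ transmissions in these slots. This is possible in at least $2^{\ell c_{i+1}(d)+o(\ell)}$ ways, which suffices since $\Delta_4\ge0$.

Sending $B$ pairs of sub-messages takes $B+m-1$ blocks. Let $\ell\to\infty$, then $B\to\infty$ and $\epsilon\to0$.

\subsection{Converse}
A \emph{coupling rule} is a function $\omega(\alpha,\beta)$ on $[0,1]^2$ with
\[
\max\{0,\alpha+\beta-1\}\le\omega\le\min\{\alpha,\beta\},
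\]
and with $\omega=\alpha\beta$ whenever $\alpha\ge\rho$. It specifies two bits $T,S$ with means $\alpha,\beta$ and $\Pr[T=S=1]=\omega$. Define
\begin{align}
J(\alpha,\beta)&=I(T;S)+(1-\beta)\,g_r\Big(\frac{\alpha-\omega}{1-\beta}\Big)\label{eq:J1}\\
&=g_r(\alpha)-\beta\,g_r(\omega/\beta),\label{eq:J2}
\end{align}
where a term with a zero prefactor is zero. The second line follows by expanding $I(T;S)=H(T)-H(T|S)$. Let $P$ denote the uniform law on message pairs.

\begin{lemma}\label{lem:tilt}
For every code and coupling rule, there are a law $Q$ on message pairs, with density (\ref{eq:L}) below, and a profile such that
\begin{align}
R_0&\le\E J(\alpha,\beta)+\eta,\label{eq:c1}\\
R_k&\le\E g_q(\beta)+\eta,\label{eq:c2}\\
R_0+R_k&\le g_q(\E\beta)+D/n+\eta,\label{eq:c3}\\
R_0&\le\Lambda(\E\alpha)+\eta.\label{eq:c4}
\end{align}
Here $D=D(Q\|P)$ and $\eta=1/n+(R_0+R_k)\max\{P_e,Q_e\}$, where $Q_e$ is the error probability under $Q$.
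\end{lemma}
\begin{IEEEproof}
Write $V_t=X_{m-1,t}$, and let $U_t=(V^{t-1},Y_{m-1}^{t-1})$ be the history of the last relay. Let $T_t$ and $S_t$ indicate that node $m-2$ and node $m-1$, respectively, transmit at time $t$. All signals of nodes $0,\dots,m-2$ are functions of $W_0$. Given $W_0$, the variables $U_t$ and $V^{t-1}$ determine each other.

The event $\{U_t=u\}$ is a product set, as in the rectangle property of communication protocols. It requires that $W_0$ produces the symbols heard in $u$, and separately that $W_k$ produces the actions in $u$ in response to those symbols. Since $V_t$ is a function of $(W_k,U_t)$, it follows that
\begin{equation}\label{eq:rect}
P(v_t|w_0,u_t)=P(v_t|u_t).
\end{equation}

\textit{Construction of $Q$:} Draw $W_0$ uniformly. Suppose the law of $(W_0,V^{t-1})$ has been defined, and put
\[
\alpha_t(u)=Q(T_t=1|U_t=u),\quad\beta_t(u)=P(S_t=1|U_t=u).
\]
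Draw $S_t$, depending only on $(U_t,T_t)$, so that given $U_t=u$ the pair $(T_t,S_t)$ follows the coupling rule at $(\alpha_t(u),\beta_t(u))$. If $S_t=0$, set $V_t=\N$. Otherwise draw $V_t$ from its law under $P$ given $U_t=u$ and $S_t=1$. By (\ref{eq:rect}), only histories of positive $P$-probability occur. At the end, draw $W_k$ from $P(\cdot|W_0,V^n)$.

The resulting law satisfies $Q(v_t|u_t)=P(v_t|u_t)$, and its density is
\begin{equation}\label{eq:L}
L=\frac{Q(W_0,W_k)}{P(W_0,W_k)}=\prod_{t=1}^n\frac{Q(S_t|U_t,T_t)}{P(S_t|U_t)}.
\end{equation}
Unless marked otherwise, information quantities now refer to $Q$. We have
\begin{gather}
D=\sum_tI(T_t;S_t|U_t)=\sum_tI(W_0;V_t|U_t),\label{eq:D}\\
H(W_0,W_k)=n(R_0+R_k)-D,\label{eq:H}
\end{gather}
and $H(W_0,W_k|V^n)\le n\eta$ by Fano's inequality. Let $(\alpha,\beta)=(\alpha_t(U_t),\beta_t(U_t))$, with $t$ uniform and $U_t$ distributed according to $Q$.

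\textit{The four bounds:} First,
\begin{align*}
nR_0&\stackrel{(a)}{\le}D+H(W_0|W_k)\\
&\stackrel{(b)}{\le}D+H(V^n,Y_{m-1}^n|W_k)+n\eta\\
&\stackrel{(c)}{\le}D+\sum_tH(Y_{m-1,t}|U_t,V_t)+n\eta\\
&\stackrel{(d)}{\le}n\E J(\alpha,\beta)+n\eta,
\end{align*}
where
\begin{itemize}
\item (a) uses (\ref{eq:H}) and $H(W_k)\le nR_k$;
\item (b) uses the Fano bound;
\item (c) holds because $V_t$ is a function of $(W_k,U_t)$;
\item (d) uses (\ref{eq:J1}) and (\ref{eq:D}), since given $U_t$ and $V_t=\N$ the symbol heard is non-idle with probability $(\alpha-\omega)/(1-\beta)$.
\end{itemize}
Second, $W_0$ is uniform under $Q$, so (\ref{eq:H}) and (\ref{eq:D}) give
\begin{align*}
nR_k&=D+H(W_k|W_0)\le D+H(V^n|W_0)+n\eta\\
&=\sum_tH(V_t|U_t)+n\eta\le n\E g_q(\beta)+n\eta.
\end{align*}
Third, (\ref{eq:c3}) follows from (\ref{eq:H}), the Fano bound and $H(V^n)\le ng_q(\E\beta)$.

Fourth, let $1\le i\le m-2$. The word $V^n$ is a function of $(Y_i^n,W_k)$, and under $P$ the message $W_k$ is independent of $(W_0,Y_i^n)$. Hence $H_P(W_0|Y_i^n)\le n\eta$, and by concavity
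\[
nR_0\le\sum_tH_P(Y_{it}|X_{it})+n\eta\le nc_i(d)+n\eta.
\]
Here $d_0,\dots,d_{m-2}$ are the time-averaged transmission probabilities. They depend only on the law of $W_0$, which is the same under $P$ and $Q$. So $d_{m-2}=\E\alpha$, and (\ref{eq:c4}) follows.

Finally, replace $\alpha$ by $\min\{\alpha,\rho\}$ to obtain a profile. This decreases neither $J$ nor $\Lambda(\E\alpha)$.
\end{IEEEproof}

The rule $\omega=\alpha\beta$ gives $Q=P$ and $J=(1-\beta)g_r(\alpha)$. Letting $n\to\infty$ and using compactness proves the converse part of Theorem~\ref{th:bounds}(a).

For (c), take $\omega=\min\{\alpha,\beta\rho\}$ when $\alpha\le\rho$. A zero-error code has $Q_e=0$, so $\eta=1/n$. If $\alpha\ge\beta\rho$, then $J=\varphi$ by (\ref{eq:J2}) and $J\ge0$. If $\beta>0$ and $\alpha\le\beta\rho$, then $J=h(\alpha)-\beta h(\alpha/\beta)$. This is convex in $\alpha$, since its second derivative is
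\[
\frac{\log e}{\alpha}\Big(\frac1{1-\alpha/\beta}-\frac1{1-\alpha}\Big)\ge0,
\]
and it equals $\varphi$ at $\alpha=0$ and at $\alpha=\beta\rho$. Split each atom with $\alpha<\beta\rho$ between these two values, preserving the mean of $\alpha$. The new $\E\varphi$ is at least the old $\E J$, while $\E\alpha$ and the law of $\beta$ are unchanged. Now (\ref{eq:c1}), (\ref{eq:c2}), (\ref{eq:c4}) and compactness give (c).

\section{Proof of Theorem \ref{th:main}}
Theorem~\ref{th:bounds}(c) is not enough here, because it drops the sum-rate constraint. We use instead a weak coupling of strength $\theta$. It tightens (\ref{eq:c1}) by an amount of order $\theta$ and loosens (\ref{eq:c3}) by at most $\theta^2$. All slacks in the next two subsections are taken at $R^*$. Since $R^*$ is a boundary point of $\set{C}$, no profile has four positive slacks.

\subsection{The Cut-Set Bound is Loose}
Assume that $zR^*\in\set{B}$ for some $z>1$. Then $R_0^*+R_k^*<\log(q+1)$. As $(0,\log(q+1))\in\set{C}$, this implies $R_0^*>0$. For a reduced $d$ belonging to $zR^*$, the profile $\Pi_d$ has $\Delta_1,\Delta_3,\Delta_4>0$ by (\ref{eq:Pid}). The point mass $\Pi'$ at $(0,\rho_q)$ has $\Delta_2,\Delta_3,\Delta_4>0$ and $\Delta_1=-R_0^*$. Define
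\begin{equation}
\gamma(\alpha,\beta)=\alpha\beta(1-\beta)\big(\log(r+1)-g_r(\alpha)\big)\ge0.
\end{equation}

\begin{lemma}\label{lem:gamma}
Every profile that supports $R^*$ has $\E\gamma>0$.
\end{lemma}
\begin{IEEEproof}
The vectors in $\mathbb{R}^4$ dominated by the slacks of some profile form a convex set that misses the open positive orthant. So there are $\lambda_1,\dots,\lambda_4\ge0$, not all zero, with $\sum_j\lambda_j\Delta_j\le0$ for every profile. The profile $\Pi_d$ shows that $\lambda_2>0$, and $\Pi'$ shows that $\lambda_1>0$.

A supporting profile maximizes $\sum_j\lambda_j\Delta_j$, with value zero. Since $R_0^*>0$, it has $0<\E\beta<1$ and $0<\E\alpha\le\rho<1$. Hence $g_q$ is Lipschitz near $\E\beta$, and $\Lambda$ is Lipschitz near $\E\alpha$.

Suppose there is mass on $\beta=0$ or $\beta=1$. Moving it to $\beta=\epsilon$ or $\beta=1-\epsilon$ raises $\Delta_2$ by an amount of order $\epsilon\log(1/\epsilon)$ and changes the other slacks by $O(\epsilon)$. This contradicts maximality, so $0<\beta<1$ almost surely. In the same way, moving mass from $\alpha=0$ to $\alpha=\epsilon$ would raise $\Delta_1$ by order $\epsilon\log(1/\epsilon)$ at cost $O(\epsilon)$. So $\alpha>0$ almost surely.

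If $\E\gamma=0$, it follows that $\alpha=\rho$ almost surely. Replace $\beta$ by the constant $\E\beta$. This preserves $\Delta_1,\Delta_3,\Delta_4$ and makes $\Delta_2=\Delta_3+R_0^*>0$. Then $\sum_j\lambda_j\Delta_j>0$, a contradiction.
\end{IEEEproof}

By Lemma~\ref{lem:gamma} and compactness, there is $\sigma>0$ such that every profile whose four slacks are at least $-\sigma$ has $\E\gamma\ge\sigma$. Decrease $\sigma$ so that $\Pi'$ has $\Delta_2,\Delta_3,\Delta_4\ge\sigma$.

For $0<\theta\le1$, use the coupling rule given for $\alpha\le\rho$ by
\begin{equation}
\omega=\alpha\beta+\theta\alpha\beta(1-\beta)(\rho-\alpha).
\end{equation}
For either value of $T$, the probability $\kappa=\Pr[S=1|T]$ differs from $\beta$ by at most $\theta\beta(1-\beta)$. In particular, the rule is valid. The number $\omega/\beta$ is a convex combination of $\alpha$ and $\rho$, with weight $\theta\alpha(1-\beta)$ on $\rho$. So (\ref{eq:J2}) and the concavity of $g_r$ give
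\begin{equation}\label{eq:Jtheta}
J(\alpha,\beta)\le(1-\beta)g_r(\alpha)-\theta\gamma(\alpha,\beta).
\end{equation}

Given $(W_0,V^{t-1})$, the $t$th factor in (\ref{eq:L}) has $Q$-mean
\[
1+\frac{(\kappa-\beta)^2}{\beta(1-\beta)}\le1+\frac{\theta^2}4
\]
if $0<\beta<1$, and the factor equals $1$ otherwise. Thus $\E_PL^2=\E_QL\le2^{n\theta^2}$. The Jensen and Cauchy--Schwarz inequalities yield
\begin{equation}\label{eq:change}
D\le n\theta^2,\qquad Q_e^2\le2^{n\theta^2}P_e.
\end{equation}

Put $K_0=5+R_0^*+R_k^*$ and $\mu=\sigma/(4R_0^*)$. Fix $K_1>K_0\max\{4/\sigma,2/(\mu\sigma)\}$ and set $\theta=K_1\delta$. Choose $\delta_0\in(0,1]$ so that $\delta\le\delta_0$ implies
\[
\theta\le\min\{1,\ \mu\sigma/2,\ 1/(2\mu)\},\qquad\theta^2+K_0\delta\le\sigma.
\]
Suppose a code as in part (a) has $P_e\le\delta^22^{-n\theta^2}$. Then $P_e,Q_e\le\delta$ by (\ref{eq:change}), and $\eta\le(K_0-2)\delta$. By Lemma~\ref{lem:tilt}, (\ref{eq:Jtheta}) and (\ref{eq:change}), there is a profile with
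\[
\Delta_1\ge\theta\E\gamma-K_0\delta,\qquad\Delta_2,\Delta_3,\Delta_4\ge-\theta^2-K_0\delta.
\]
Its slacks are at least $-\sigma$, so $\E\gamma\ge\sigma$. Mix it with $\Pi'$, giving $\Pi'$ the weight $\mu\theta\le1/2$. By concavity, the mixture has
\begin{align*}
\Delta_1&\ge\theta\sigma/2-K_0\delta-\mu\theta R_0^*=\theta\sigma/4-K_0\delta>0,\\
\Delta_j&\ge\mu\theta\sigma-\theta^2-K_0\delta>0,\qquad j=2,3,4.
\end{align*}
This is impossible, which proves (\ref{eq:sp}) with $K=K_1^2$. Taking $\delta=\delta_0$ shows that $R^*\notin\set{C}_0$.

\subsection{The Cut-Set Bound is Tight}
Let $R^*$ be as in part (b). Again $R_0^*>0$. For a supporting profile, put $a=\E\alpha$, $p=1-\E\beta>0$ and $\bar\alpha=\E[(1-\beta)\alpha]/p$. Then $\bar\alpha\le\min\{a/p,\rho\}$, so
\begin{equation}\label{eq:chain}
R_0^*\le\E[(1-\beta)g_r(\alpha)]\le p\,g_r(\bar\alpha)\le G_r(a,p).
\end{equation}
Take $d_{m-1}=1-p$, $d_{m-2}=a$, and the other $d_i$ attaining $\Lambda(a)$. Then $R^*$ satisfies all constraints in (\ref{eq:cut}). In particular, $d_0,\dots,d_{m-2}>0$.

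Suppose the constraint on $c_{m-1}=G_r(a,p)$ is strict. Since $R_0^*+R_k^*<\log(q+1)$, a small move of $d_{m-1}$ towards $\rho_q$ ensures that the constraint on $c_m$ is strict too. Next lower $d_{m-2},\dots,d_1$ in turn by small enough amounts. Lowering $d_i$ strictly increases $c_i$ and keeps the constraint on $c_{i+1}$ strict. At the end all constraints are strict, so $R^*$ is not a boundary point of $\set{B}$, contrary to assumption.

Hence (\ref{eq:chain}) holds with equality throughout. Strict concavity gives $\alpha=\bar\alpha$ almost surely on $\{\beta<1\}$. The last equality gives $\bar\alpha=\rho$ or $\bar\alpha=a/p$, and the latter means $\E[\alpha\beta]=0$. In both cases, almost surely $\alpha\in\{0,\rho\}$ or $\beta\in\{0,1\}$. By (\ref{eq:equal}) we have $\Delta_0=\Delta_1$, and Theorem~\ref{th:bounds}(b) gives $R^*\in\set{C}_0$.

\subsection{The Equivalence}
If $\set{C}\ne\set{B}$, some ray from the origin leaves $\set{C}$ before it leaves $\set{B}$. Part (a) then gives $\set{C}_0\ne\set{C}$.

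If $\set{C}=\set{B}$, part (b) shows that $\set{C}_0$ contains all boundary points off the line $R_0+R_k=\log(q+1)$. Those on the line form a segment from $(0,\log(q+1))\in\set{C}_0$ to some point $R'$. If $R_k'>0$, then $R'$ is a limit of boundary points off the line. If $R_k'=0$, then Theorem~\ref{th:bounds}(b) applies to $\Pi_d$, by (\ref{eq:Pid}). In both cases $R'\in\set{C}_0$, and convexity gives $\set{C}_0=\set{C}$. This proves (\ref{eq:iff}).

\section{Discussion}\label{sec:disc}
The two positions of the second source differ because node $0$ never has to listen. It can use all its symbols equally often, and then unforeseen erasures can be corrected without error at no cost in rate. A relay in front of the second source may have to favor the idle symbol. Some message pairs then make the erasures fall on its more informative symbols, and no listening strategy fully compensates for this.

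The first relay is the only position at which zero error is free for all alphabets. To see this, let $2\le k\le m-1$ and $q_0=\dots=q_k=1$. Let $\set{C}'$ and $\set{C}_0'$ be the regions of the shorter network with sink $k+1$. By Corollary~\ref{cor:q}, there are $R\in\set{C}'$ and $\epsilon\in(0,1)$ with $(1-\epsilon)R\notin\set{C}_0'$. A sink at $k+1$ can simulate all later nodes, so $\set{C}_0\subseteq\set{C}_0'$. On the other hand, the later relays can stay idle during a code for the shorter network and then forward $X_k^n$ hop by hop. If their alphabets are large enough, this takes at most $\epsilon n$ further slots for large $n$. Then $(1-\epsilon)R\in\set{C}\setminus\set{C}_0$.

For the last relay, we have not determined all of $\set{C}_0$ when $\set{C}\ne\set{B}$. The bounds in Theorem~\ref{th:bounds}(b) and (c) differ only in the sum-rate constraint, and they meet where that constraint is inactive, as in Example~\ref{ex}. We also leave open whether (\ref{eq:iff}) holds for $1<k<m-1$.

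\end{document}
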